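# Estimation of the conditional stable tail dependence function without Hölder margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local estimators of the conditional stable tail dependence function have been studied under a Hölder condition on the unknown conditional margins. We determine how far this condition can be relaxed. We assume a locally uniform first order condition with a continuous limit, and let the modulus of continuity of the margins range over a given family. If one function tending to zero dominates this family up to constants, a consistent estimator exists. For every other family we compute exactly the smallest worst-case limiting error, the model being fixed as the sample size grows. With $d$ responses and no known bound on the threshold bias, this error is $(d-1)/2$ in supremum norm on the unit cube, which is also achieved by ignoring the data. A known bound, tending to zero, on one particular side of the bias restores consistency. Even under a two-sided bound, Gaussian limits and shrinking confidence intervals exist only for dominated families. Finally, take any absolutely continuous, tail dependent copula and exactly Pareto margins. For generic continuous tail indices, an estimator that is consistent under the Hölder assumptions converges along a subsequence to asymptotic independence.

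**Keywords:** conditional stable tail dependence function, consistency, lower bound, modulus of continuity.

**Running headline:** Tail dependence without Hölder margins

## 1 Introduction

The dependence between extreme events often changes with a covariate such as time or location. This dependence is described by the stable tail dependence function (Huang, 1992), for which Drees & Huang (1998) found the best attainable rates when there is no covariate. With a covariate the margins must also be estimated locally, and we ask how regular they have to be.

Let $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be observed with a covariate $X\in\mathbb R^p$. Let $F_j(\cdot|x)$ be the continuous distribution function of $Y^{(j)}$ given $X=x$, and put $U^{(j)}:=1-F_j(Y^{(j)}|X)$. For $u,y\in\mathbb R_+^d$ and $t\ge1$, set
$$D(u|x):=\mathbb P\big(U^{(j)}\le u_j\text{ for some }j\,\big|\,X=x\big),\qquad L_t(y|x):=tD(y/t|x).$$
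The conditional stable tail dependence function is
$$L(y|x):=\lim_{t\to\infty}L_t(y|x).\tag{1}$$
It is convex and homogeneous of order one in $y$ (de Haan & Ferreira, 2006, Chapter 6). It lies between $L_\vee(y):=\max_jy_j$, which represents complete dependence, and $L_\perp(y):=\sum_jy_j$, which represents asymptotic independence.

Gardes & Girard (2015) estimated the closely related conditional tail copula. Our starting point is the kernel estimator of $L(\cdot|x_0)$ of Escobar-Bach *et al.* (2018), later bias-corrected in Escobar-Bach *et al.* (2020). With known margins, its consistency needs only continuity and local uniformity in (1). For unknown margins, those authors assume
$$\sup_{q\in\mathbb R}|F_j(q|x)-F_j(q|z)|\le M\|x-z\|^{\eta},\tag{2}$$
and under second order and smoothness conditions they obtain the same Gaussian limit as with known margins. One might regard (2) as a convenience, since local averages are consistent without any smoothness (Stone, 1977).

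We show that (2) cannot be weakened to continuity, whatever the estimator. We also identify exactly which families of moduli of continuity can replace the powers in (2). For all other families, the best possible limiting error is determined by what is known about $L-L_t$, the dependence that is present at level $t$ and disappears further out in the tail. Knowledge about $L_t-L$ is of no use. The lower bounds concern a single fixed distribution observed at increasing sample sizes. They therefore do not follow from the usual minimax bounds, in which the distribution changes with $n$.

Several tools are borrowed. Topological obstructions to consistency go back to Le Cam & Schwartz (1960) and Dembo & Peres (1994), and fixed distributions with arbitrarily slow convergence to Devroye (1982). A rough function of a covariate is made to imitate noise in Wang *et al.* (2008), and a related device is used by Shah & Peters (2020). Closest in spirit are Boeken *et al.* (2026), who rule out consistent finite-precision tests of conditional independence by Baire category and recover them under equicontinuity; see also Sutherland (2026). Those results concern an exact null hypothesis and do not preclude the estimation of dependence. In our examples the conditional copula is consistently estimable at almost every point, and only its tail limit is not. We know of no earlier result of this kind for conditional tail dependence.

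Section 2 introduces the estimator and states the characterizations. Section 3 gives examples with Pareto margins and treats margins that are only measurable in the covariate. The proofs are in the Appendix.

## 2 Estimator and limits of estimation

A *model* consists of a continuous positive density $f$ for $X$ on $S_X=[0,1]^p$, and of conditional laws for $Y$ with continuous margins. We observe independent copies $(Y_1,X_1),\dots,(Y_n,X_n)$ of $(Y,X)$ and fix $x_0\in(0,1)^p$. We write $\|\cdot\|$ for the maximum norm, $B_h$ for the closed ball of radius $h$ around $x_0$, and $\|\cdot\|_\infty$ for the supremum over $y\in[0,1]^d$. An estimator $\Lambda_n$ is *consistent* if $\|\Lambda_n-L(\cdot|x_0)\|_\infty\to0$ in probability.

**First order condition:** *The convergence in (1) is uniform on $[0,1]^d\times B_r$ for some $r>0$, and $x\mapsto L(y|x)$ is continuous at $x_0$ for every $y$.*

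A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. An *envelope* is a positive nonincreasing function on $[1,\infty)$ that tends to zero. Let $\Omega$ be a nonempty family of moduli and $\mathcal B$ a nonempty family of envelopes.

**Assumption $(\mathcal F_\Omega)$.** *There exist $\omega\in\Omega$ and $M>0$ such that $|F_j(q|x)-F_j(q|z)|\le M\omega(\|x-z\|)$ for all $j$, $q\in\mathbb R$ and $x,z\in S_X$.*

**Assumption $(\mathcal E_{\mathcal B})$.** *There exist $\beta\in\mathcal B$ and $r>0$ such that*
$$L(y|x)-L_t(y|x)\le\beta(t)\qquad\text{for all }t\ge1,\ y\in[0,1]^d,\ x\in B_r.\tag{3}$$

Let $\mathcal P(\Omega,\mathcal B)$ be the class of models satisfying these three conditions. If $\Omega$ contains all moduli, then $(\mathcal F_\Omega)$ only says that the margins are continuous in $x$. If $\mathcal B$ contains all envelopes, then $(\mathcal E_{\mathcal B})$ follows from the first order condition.

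We call $\Omega$ *dominated* if there is a positive function $\omega^*$ with $\omega^*(r)\to0$ as $r\to0$ such that
$$\omega(r)=O(\omega^*(r))\quad\text{as }r\to0,\qquad\text{for every }\omega\in\Omega.$$
The family of all Hölder moduli is dominated, by $1/|\log r|$. Every countable family is dominated. The family of all moduli is not.

### 2.1 Bound on the bias known

Let $N$ be the number of $X_i$ in $B_h$. Let $R_i^{(j)}$ be the rank of $Y_i^{(j)}$ among these $N$ observations, counted from the largest. The local empirical estimator at level $t$ is
$$\widehat L_{n,t}(y):=\frac tN\sum_{i:X_i\in B_h}\mathbb 1\big\{R_i^{(j)}\le Ny_j/t\text{ for some }j\big\},$$
with value zero if $N=0$. We take bandwidths $h=h_n$ and integers $t_n$ such that
$$h\to0,\qquad t_n\to\infty,\qquad t_n^2/(nh^p)\to0.\tag{4}$$

Write $\mathbb E_h$ for expectation given $X\in B_h$. Define $D_h$ and $L_{t,h}$ in the same way as $D$ and $L_t$, but from the law of $Y$ given $X\in B_h$ and the margins of that law.

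**Lemma 2.1** *(i) Under (4), in every model, $\max_{t=1,\dots,t_n}\|\widehat L_{n,t}-L_{t,h}\|_\infty\to0$ in probability.*

*(ii) Under $(\mathcal F_\Omega)$, $\|L_{t,h}-\mathbb E_hL_t(\cdot|X)\|_\infty\le dtM\omega(2h)$.*

*(iii) Under $(\mathcal F_\Omega)$ and the first order condition,*
$$\liminf_{t\to\infty,\ h\to0}\ \inf_{y\in[0,1]^d}\{L_{t,h}(y)-L(y|x_0)\}\ge0.$$

Part (ii) is useful only if $t\omega(2h)$ is small, which no fixed choice of $t\to\infty$ and $h$ guarantees for all moduli. Part (iii) needs no relation between $t$ and $h$: a level that is too high can hide dependence, but asymptotically it cannot create any. This suggests a penalized minimum over the levels,
$$\widetilde L_n^{\beta}(y):=\min_{t=1,\dots,t_n}\big\{\widehat L_{n,t}(y)+\beta(t)\big\}.$$

**Theorem 2.1** *Assume the first order condition, (4), and $(\mathcal F_\Omega)$ for an arbitrary $\Omega$. Suppose that (3) holds for a nonincreasing function $\beta:[1,\infty)\to[0,\infty)$ with limit $b$. Then, uniformly in $y\in[0,1]^d$,*
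$$L(y|x_0)-o_{\mathbb P}(1)\le\widetilde L^\beta_n(y)\le L(y|x_0)+b+o_{\mathbb P}(1).$$
*In particular, $\widetilde L_n^\beta$ is consistent if $b=0$.*

For example, every extreme value copula satisfies $L_t\ge t(1-e^{-L/t})$, and hence (3) with $\beta(t)=d^2/t$.

### 2.2 Bound on the bias unknown

We measure the difficulty of the problem by
$$\mathcal R(\Omega,\mathcal B):=\inf_{(\Lambda_n)}\ \sup_{P\in\mathcal P(\Omega,\mathcal B)}\ \limsup_{n\to\infty}\ \mathbb E_P\|\Lambda_n-L(\cdot|x_0)\|_\infty ,$$
where the infimum is over all sequences of estimators. The limit in $n$ is taken before the supremum over models. Put
$$\bar\beta(t):=\min\Big\{d-1,\ \sup_{\beta\in\mathcal B}\beta(t)\Big\},\qquad b(\mathcal B):=\lim_{t\to\infty}\bar\beta(t).$$
Our main result is the following.

**Theorem 2.2** *For all $\Omega$ and $\mathcal B$,*
$$\mathcal R(\Omega,\mathcal B)=\begin{cases}0&\text{if }\Omega\text{ is dominated},\\ b(\mathcal B)/2&\text{otherwise}.\end{cases}$$
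*In the second case the infimum is attained by $\widetilde L_n^{\bar\beta}-b(\mathcal B)/2$. The value is unchanged if we keep only the models in which $X$ is uniform, the conditional copula does not depend on $x$, and on $[0,1]^d$ we have $L_t\le L$ for all $t$, with equality for all large $t$.*

Thus a consistent estimator exists if and only if $\Omega$ is dominated or $b(\mathcal B)=0$.

The two kinds of prior knowledge behave differently. An unknown constant in the modulus is harmless, but an unknown constant in the envelope is not. For continuous margins and $\mathcal B=\{Ct^{-\rho}:C>0\}$, with $\rho>0$ known, the theorem gives $\mathcal R=(d-1)/2$. This is the worst-case error of the fixed guess $(L_\vee+L_\perp)/2$. Every intermediate value occurs as well, for the families $\{\min(b,C/t):C>0\}$.

### 2.3 Weak convergence and confidence intervals

We now ask for a limit theorem, and strengthen the assumptions on the dependence structure accordingly. For an envelope $\beta$, let $\mathcal P^*(\Omega,\beta)$ consist of the models that satisfy $(\mathcal F_\Omega)$ and, for some $r,M_L,\eta_L>0$ and all $x\in B_r$ and $t\ge1$,
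$$\|L_t(\cdot|x)-L(\cdot|x)\|_\infty\le\beta(t),\qquad\|L(\cdot|x)-L(\cdot|x_0)\|_\infty\le M_L\|x-x_0\|^{\eta_L}.\tag{5}$$
Let $\theta:=L(\mathbf 1|x_0)$ be the conditional extremal coefficient, where $\mathbf 1=(1,\dots,1)$.

**Theorem 2.3** *For every envelope $\beta$, the following are equivalent.*

*(a) $\Omega$ is dominated.*

*(b) There are estimators $\check L_n$ and numbers $k_n\to\infty$ such that, in every model of $\mathcal P^*(\Omega,\beta)$, the process $\sqrt{k_n}\{\check L_n-L(\cdot|x_0)\}$ converges weakly in $\ell^\infty([0,1]^d)$ to a tight centered Gaussian process with covariance*
$$\{L(y|x_0)+L(y'|x_0)-L(y\vee y'|x_0)\}/f(x_0).$$

*(c) There are $\tau<1/2$ and confidence intervals $I_n$ such that, in every model of $\mathcal P^*(\Omega,\beta)$, the length of $I_n$ tends to zero in probability and $\limsup_n\mathbb P(\theta\notin I_n)\le\tau$.*

*The equivalence also holds if $\beta(t)$ in (5) may be multiplied by a constant depending on the model.*

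Up to the kernel constant, the limit in (b) is that of Theorem 2.3 in Escobar-Bach *et al.* (2018). A result of that form therefore holds for dominated families and for no others. The sequence $k_n$ in our proof grows slowly, and we claim no optimality for it.

## 3 Examples with Pareto margins

The lower bounds of Section 2 use singular copulas and specially built margins. Inconsistency requires neither. Fix a vector $U=(U_1,\dots,U_d)$ with uniform margins and a Lebesgue density, and suppose that
$$L_0(y):=\lim_{t\to\infty}t\,\mathbb P(U_j\le y_j/t\text{ for some }j)$$
exists for all $y$. For $\gamma:S_X\to(0,\infty)^d$, let $P_\gamma$ be the model
$$Y^{(j)}=U_j^{-\gamma_j(X)},\qquad j=1,\dots,d,$$
with $X$ uniform and independent of $U$. The conditional margins are Pareto with tail indices $\gamma_j(x)$, and $L(\cdot|x)=L_0$ for all $x$.

### 3.1 Continuous tail indices

Call a model *regular* if:

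- $X$ is uniform and the conditional copula does not depend on $x$;
- (2) holds with $\eta=1$;
- for some $\rho>0$, $t^\rho(L_t-L)$ converges locally uniformly on $\mathbb R_+^d$ to a continuous function that is not identically zero.

Regular models satisfy all the distributional assumptions of Theorem 2.3 in Escobar-Bach *et al.* (2018). Their estimator is consistent in all of these models if, in their notation, $n/k=n^{1/(8p)}$, $kh^p=\log n$ and $c=n^{-1/(2p)}$.

**Theorem 3.1** *Let $U$ be as above with $L_0\ne L_\perp$, and let $\Lambda_n$ be consistent in every regular model. Then there is a dense $G_\delta$ subset of $C(S_X,(0,\infty)^d)$, with the uniform topology, such that for each $\gamma$ in it a subsequence of $\|\Lambda_n-L_\perp\|_\infty$ tends to zero in $P_\gamma$-probability.*

The error is in the dangerous direction for risk assessment: at arbitrarily large sample sizes, the estimator misses the tail dependence entirely.

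If $U$ satisfies (3) for an envelope $\beta$, then $\widetilde L^\beta_n$ is consistent under $P_\gamma$ for every continuous $\gamma$. Hence Hölder margins suffice for consistency, and so do continuous margins with a known envelope, but no single estimator covers both situations.

### 3.2 Measurable tail indices

If continuity is dropped too, the margins can create apparent dependence as well as hide it. A two-sided envelope $\beta$ is still enough. Following the idea of Lepskii (1990), let $\hat t$ be the largest integer $t\le t_n$ such that $\|\widehat L_{n,s}-\widehat L_{n,t}\|_\infty\le3\beta(s)$ for $s=1,\dots,t$.

**Theorem 3.2** *(i) Assume (4). In every model, $\widehat L_{n,\hat t}$ is consistent at almost every $x_0$ at which $L(\cdot|x_0)$ exists and $\|L_t(\cdot|x_0)-L(\cdot|x_0)\|_\infty\le\beta(t)$ for all $t\geq1$.*

*(ii) Let $U$ be as above, and let $\Lambda_n$ be consistent on some class $\mathcal P(\Omega,\mathcal B)$. Then there is a dense $G_\delta$ set of measurable $\gamma$, for convergence in measure, on which a subsequence of $\|\Lambda_n-L_\vee\|_\infty$ tends to zero in $P_\gamma$-probability.*

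Take independent $U_j$ in (ii). Then (3) holds with $\beta(t)=d^2/t$, and yet the estimator reports complete dependence along a subsequence. So continuity cannot be removed from Theorem 2.1, even by changing the estimator.

## A Proofs

The functions $D$, $D_h$, $L_t$ and $L$ are 1-Lipschitz in each coordinate of $u$ or $y$. In particular, the continuity of $L(y|\cdot)$ at $x_0$ is uniform in $y\in[0,1]^d$. We also have $L_\vee\le L_t\le L_\perp$ on $[0,1]^d$.

### A.1 Proof of Lemma 2.1

Let $G_{j,h}$ be the distribution function of $Y^{(j)}$ given $X\in B_h$. It is continuous.

(i) Given $N\ge1$, the vectors $W_i:=(1-G_{j,h}(Y_i^{(j)}))_{j\le d}$ with $X_i\in B_h$ are independent and identically distributed with uniform margins. Let $D_N$ be the empirical version of $D_h$ based on them, and let $\Delta_N:=\|D_N-D_h\|_\infty$. By Kiefer (1961), the expected uniform error of an empirical distribution function in dimension $d$ is at most $C_dN^{-1/2}$, whatever the law. Hence $\mathbb E(\Delta_N|N)\le C_dN^{-1/2}$.

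We have $\widehat L_{n,t}(y)=tD_N(w)$, where $w_j$ is the $\lfloor Ny_j/t\rfloor$-th smallest of the $j$-th coordinates of the $W_i$, and $w_j=0$ if this index is zero. Since $|w_j-y_j/t|\le\Delta_N+1/N$,
$$\|\widehat L_{n,t}-L_{t,h}\|_\infty\le t\{(d+1)\Delta_N+d/N\}.$$
As $N$ is binomial with mean of order $nh^p$, the claim follows from (4).

(ii) Choose $q_j\in[-\infty,\infty]$ with $1-G_{j,h}(q_j)=y_j/t$, and put $v_j(x):=1-F_j(q_j|x)$. Computing the probability that $Y^{(j)}>q_j$ for some $j$ by conditioning on $X$, we get
$$L_{t,h}(y)=t\,\mathbb E_hD(v(X)|X),\qquad\mathbb E_hv(X)=y/t.\tag{A.1}$$
By $(\mathcal F_\Omega)$, $|v_j(x)-y_j/t|\le M\omega(2h)$ on $B_h$. The Lipschitz property of $D$ gives (ii).

(iii) Put $s:=1/t+M\omega(2h)$, which is at most one for large $t$ and small $h$, and
$$\varepsilon(s,h):=\sup\{\|L_{t'}(\cdot|x)-L(\cdot|x_0)\|_\infty:\ t'\ge1/s,\ x\in B_h\}.$$
By the first order condition, $\varepsilon(s,h)\to0$ as $t\to\infty$ and $h\to0$. If $x\in B_h$ and $m:=\max_jv_j\in(0,s]$, homogeneity gives
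$$D(v|x)=mL_{1/m}(v/m|x)\ge L(v|x_0)-\varepsilon(s,h)\sum_jv_j.$$
The resulting inequality is trivial for $v=0$. Insert it in (A.1) and apply Jensen's inequality to the convex function $L(\cdot|x_0)$:
$$L_{t,h}(y)\ge tL\big(\mathbb E_hv(X)\,\big|\,x_0\big)-d\,\varepsilon(s,h)=L(y|x_0)-d\,\varepsilon(s,h).\qquad\square$$

### A.2 Proof of Theorem 2.1

By Lemma 2.1(i), we may replace $\widehat L_{n,t}$ by $L_{t,h}$. Fix $\varepsilon>0$.

By Lemma 2.1(iii), there is $T$ such that $L_{t,h}\ge L(\cdot|x_0)-\varepsilon$ for all $t\ge T$ and all small $h$. For $t<T$, Lemma 2.1(ii) and (3) give, for small $h$,
$$L_{t,h}+\beta(t)\ge\mathbb E_hL(\cdot|X)-dTM\omega(2h)\ge L(\cdot|x_0)-\varepsilon.$$
This proves the lower bound.

For the upper bound, fix an integer $t$ with $\beta(t)\le b+\varepsilon$ and $\|L_t(\cdot|x)-L(\cdot|x)\|_\infty\le\varepsilon$ for all $x$ near $x_0$. For large $n$ we have $t\le t_n$, and Lemma 2.1(ii) gives $L_{t,h}+\beta(t)\le L(\cdot|x_0)+b+3\varepsilon$. $\square$

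### A.3 Proof of Theorem 2.2

**Upper bounds.** If $\Omega$ is dominated, choose $t_n$ in (4) so that also $t_n\omega^*(2h)\to0$. Then $\widehat L_{n,t_n}$ is consistent, by Lemma 2.1(i)–(ii) and the first order condition.

For arbitrary $\Omega$, every model in $\mathcal P(\Omega,\mathcal B)$ satisfies (3) with $\bar\beta$, because $L-L_t\le L_\perp-L_\vee\le d-1$. By Theorem 2.1, the error of $\widetilde L_n^{\bar\beta}-b(\mathcal B)/2$ is at most $b(\mathcal B)/2+o_{\mathbb P}(1)$. Both estimators are bounded, so these bounds carry over to expectations.

The lower bound needs three lemmas. The first replaces independent noise by a function of the covariate.

**Lemma A.1** *Let $\pi$ be a law on $\mathbb R^d$ and $n\ge2$. Let $X_1,\dots,X_n$ be uniform on $S_X$ and let $Z_1,\dots,Z_n$ have law $\pi$, all independent. There is a random Lipschitz function $\zeta$ on $S_X$, independent of the $X_i$ and with values in the convex hull of the support of $\pi$, such that the laws of $(X_i,\zeta(X_i))_{i\le n}$ and $(X_i,Z_i)_{i\le n}$ are within total variation distance $2/n$.*

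*Proof.* Cut the range of the first coordinate of $x$ into $n^3$ equal intervals, and draw $\xi_1,\dots,\xi_{n^3+1}$ independently from $\pi$. Let $\zeta$ equal $\xi_l$ on the $l$-th interval, except on a final part of relative length $n^{-2}$, where it passes linearly to $\xi_{l+1}$. With probability at least $1-\binom n2n^{-3}-n^{-1}$, the $X_i$ fall in distinct intervals and avoid these final parts. Given such $X_i$, the values $\zeta(X_i)$ are independent with law $\pi$. $\square$

We next define two kinds of models. In both, $X$ is uniform and $V$ is an independent uniform variable on $(0,1)$.

Let $H=(H_1,\dots,H_d)$, where each $H_j(\cdot|x)$ is a continuous distribution function on $[0,1]$ vanishing at zero. Let $P(H)$ be the model
$$Y^{(j)}=1/H_j^{-1}(V|X),$$
with generalized inverses. Here $1-F_j(q|x)=H_j(1/q|x)$ for $q\ge1$, all the $U^{(j)}$ equal $V$, and $L_t=L=L_\vee$ on $[0,1]^d$. Let $\mathcal H$ be the set of those $H$ for which each $H_j(\cdot|x)$ is strictly increasing and $H_j(v|x)$ is Lipschitz in $x$, uniformly in $v$.

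Suppose that for each $u\in(0,1)$ we are given $\kappa_u\in(0,1)$ and a law $\pi_u$ on $[\kappa_u,1/\kappa_u]$ with mean one. For $z$ in this interval and $v\in[0,1]$, put
$$g_u(v):=\max\big[0,\min\{v,\kappa_u(u-v)\}\big],\qquad\Gamma_{u,z}(v):=v+(z-1)g_u(v).$$
The slopes of $\Gamma_{u,z}$ are $z$, $1-\kappa_u(z-1)$ and $1$, all at least $\kappa_u$. So $\Gamma_{u,z}$ is an increasing homeomorphism of $[0,1]$ that fixes every point of $[u,1]$. It is jointly Lipschitz in $(z,v)$.

Let $Z^{(1)},\dots,Z^{(d)}$ be independent with law $\pi_u$, and independent of $(X,V)$. For $H\in\mathcal H$, let $Q(H,u)$ be the model
$$Y^{(j)}=1/H_j^{-1}\big(\Gamma_{u,Z^{(j)}}^{-1}(V)\,\big|\,X\big).$$
Put $a_u:=\mathbb E\max_jZ^{(j)}-1$ and $T_u:=(1+1/\kappa_u)/u$.

**Lemma A.2** *The model $Q(H,u)$ satisfies $(\mathcal F_\Omega)$ for every $\Omega$. Its conditional copula does not depend on $x$, its extremal coefficient is $1+a_u$, and on $[0,1]^d$*
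$$0\le L-L_t\le a_u\mathbb 1\{t<T_u\}.$$

*Proof.* Since $\mathbb E\,\Gamma_{u,Z^{(j)}}(v)=v$, the margins are those of $P(H)$. They are Lipschitz in $x$, and every modulus satisfies $r\le\omega(r)/\omega(1)$ on $[0,1]$. This gives $(\mathcal F_\Omega)$.

We have $U^{(j)}=\Gamma^{-1}_{u,Z^{(j)}}(V)$, which is independent of $X$. Hence
$$L_t(y)=t\,\mathbb E\max_j\Gamma_{u,Z^{(j)}}(y_j/t)=\mathbb E\max_jy_j\{1+\sigma_j(Z^{(j)}-1)\},$$
where $\sigma_j:=g_u(y_j/t)/(y_j/t)\in[0,1]$, with $\sigma_j:=1$ if $y_j=0$. For $t\ge T_u$ all the $\sigma_j$ equal one, so that $L_t(y)=L(y)=\mathbb E\max_jy_jZ^{(j)}$.

The last expectation in the display is convex in each $\sigma_j$. By independence and Jensen's inequality, it is smallest at $\sigma_j=0$. It is therefore nondecreasing in each $\sigma_j\in[0,1]$, and
$$\max_jy_j\le L_t(y)\le L(y)\le(1+a_u)\max_jy_j.\qquad\square$$

The third lemma transfers the limiting behaviour of a statistic from the models $Q(H,u)$ to one fixed, completely dependent model.

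**Lemma A.3** *Suppose that $\Omega$ is not dominated. Let $\phi_n$ be statistics with values in $[0,1]$ such that $\limsup_n\mathbb E_{Q(H,u)}\phi_n\le\tau$ for all $H\in\mathcal H$ and $u\in(0,1)$. Then some model $P(H^*)$ satisfies $(\mathcal F_\Omega)$ and $\liminf_n\mathbb E_{P(H^*)}\phi_n\le\tau$.*

*Proof.* The modulus can only be chosen once the scales of the construction are known. We therefore build a whole tree of models and select a branch afterwards.

*Step 1: the tree.* We define numbers $u_m$, integers $n_m$, and an element $H^A\in\mathcal H$ for each finite set $A$ of positive integers. Start from $H_j^\emptyset(v|x)=v$, $u_1=1/4$ and $n_0=1$.

Suppose that $u_m$ and all $H^A$ with $A\subset\{1,\dots,m-1\}$ are defined. There are finitely many such $A$, so we can choose $n_m>n_{m-1}$ such that for all of them
$$\mathbb E_{Q(H^A,u_m)}\phi_{n_m}\le\tau+1/m.$$
Take $\zeta$ from Lemma A.1 with $\pi=\pi_{u_m}^{\otimes d}$ and $n=n_m$, and consider
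$$H_j^{A\cup\{m\}}(v|x):=\Gamma_{u_m,\zeta_j(x)}\big(H_j^A(v|x)\big).$$
This belongs to $\mathcal H$. The model $P(H^{A\cup\{m\}})$ is obtained from $Q(H^A,u_m)$ by replacing $Z^{(j)}$ with $\zeta_j(X)$. By Lemma A.1, the expectation of $\phi_{n_m}$ under it, averaged over $\zeta$, is at most $\tau+1/m+2/n_m$. Since $n_m\ge m$, we can fix for each $A$ a realization of $\zeta$ such that
$$\mathbb E_{P(H^{A\cup\{m\}})}\phi_{n_m}\le\tau+3/m.\tag{A.2}$$
Complete the step by setting $u_{m+1}:=\min\{u_m/4,1/(mn_m)\}$.

*Step 2: the branch.* The increments $H_j^{A\cup\{m\}}-H_j^A$, for $A\subset\{1,\dots,m-1\}$, are bounded by $u_m\le4^{-m}$. They have a common Lipschitz constant $C_m$ in $x$. Choose $r_m$ strictly decreasing to zero with $C_mr_m\le u_m$. Between two covariate values at distance $r$, each of these increments varies by at most
$$2u_m\min(1,r/r_m).\tag{A.3}$$

Define $\omega^*(r):=2^mu_m$ for $r_{m+1}<r\le r_m$. This function tends to zero as $r\to0$. Since $\Omega$ is not dominated, some $\omega\in\Omega$ exceeds $\omega^*$ at arbitrarily small arguments. As $\omega$ is nondecreasing, the set
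$$S:=\{m:\omega(r_m)\ge2^mu_m\}$$
is infinite. Put $S_m:=S\cap\{1,\dots,m\}$. The sequence $H^{S_m}$ converges uniformly to a limit $H^*$, which consists of continuous distribution functions vanishing at zero.

Concavity gives $\omega(r)\ge\omega(r_m)\min(1,r/r_m)$. So for $m\in S$, the bound (A.3) is at most $2^{1-m}\omega(r)$. Summing over $m\in S$ shows that $P(H^*)$ satisfies $(\mathcal F_\Omega)$ with $M=2$.

*Step 3: the later steps are not seen.* All the maps applied after step $m$ fix $[u_{m+1},1]$ pointwise and send $[0,u_{m+1}]$ into itself. Hence $H_j^*(\cdot|x)$ and $H_j^{S_m}(\cdot|x)$ have the same inverse on $(u_{m+1},1)$. Samples of size $n_m$ from $P(H^*)$ and $P(H^{S_m})$, built from the same $(X_i,V_i)$, thus coincide with probability at least $1-n_mu_{m+1}\ge1-1/m$. By (A.2), $\mathbb E_{P(H^*)}\phi_{n_m}\le\tau+4/m$ for every $m\in S$. $\square$

**Lower bound.** For $s,q\in(0,1)$, let $\pi(s,q)$ put mass $q$ at $1-s+s/q$ and mass $1-q$ at $1-s$. It has mean one, and taking $\pi_u=\pi(s,q)$ gives
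$$a_u=s\left\{\frac{1-(1-q)^d}{q}-1\right\}.\tag{A.4}$$
This takes every value in $(0,d-1)$.

Let $\Omega$ not be dominated. We may assume $b(\mathcal B)>0$. Fix $0<a<b(\mathcal B)$, and choose $\pi_u$ and $\kappa_u$, not depending on $u$, so that $a_u=a$. For each $u$, some $\beta\in\mathcal B$ has $\beta(T_u)\ge a$. By Lemma A.2, every $Q(H,u)$ then belongs to $\mathcal P(\Omega,\mathcal B)$. These models lie in the subclass described in the theorem, as does every $P(H)$ satisfying $(\mathcal F_\Omega)$.

Suppose that $\Lambda_n$ has limiting error at most $R$ in every model of that subclass. Let $\hat\theta_n$ be $\Lambda_n(\mathbf 1)$ truncated to $[1,d]$. Apply Lemma A.3 with $\phi_n=|\hat\theta_n-1-a|/(d-1)$ and $\tau=R/(d-1)$. It yields a model $P(H^*)$ in the subclass with
$$\liminf_n\mathbb E_{P(H^*)}|\hat\theta_n-1-a|\le R.$$
The extremal coefficient of this model is one, so also $\limsup_n\mathbb E_{P(H^*)}|\hat\theta_n-1|\le R$. The triangle inequality gives $a\le2R$. Let $a\uparrow b(\mathcal B)$. $\square$

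### A.4 Proof of Theorem 2.3

We prove (a)⇒(b) with a model-dependent constant in (5), and (c)⇒(a) without it. This covers both versions of the theorem.

**(b)⇒(c).** Take the interval with endpoints $\check L_n(\mathbf 1)\pm k_n^{-1/4}$.

**(c)⇒(a).** Suppose that (c) holds and $\Omega$ is not dominated. Take $\kappa_u=1/2$, so that $T_u=3/u$. Take $\pi_u=\pi(s_u,1/2)$ with $s_u:=\min\{1/2,\beta(3/u)\}$. By (A.4), $0<a_u\le\beta(T_u)$, and Lemma A.2 shows that $Q(H,u)\in\mathcal P^*(\Omega,\beta)$.

If $1\in I_n$, then either $1+a_u\notin I_n$ or $I_n$ has length at least $a_u$. Hence $\phi_n:=\mathbb 1\{1\in I_n\}$ satisfies the hypothesis of Lemma A.3. We obtain a model in $\mathcal P^*(\Omega,\beta)$ with $\theta=1$ and $\liminf_n\mathbb P(\theta\in I_n)\le\tau<1-\tau$. This contradicts (c).

**(a)⇒(b).** As in Escobar-Bach *et al.* (2018), we estimate the margins on a wider window. Put
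$$c:=n^{-1/(2p)},\qquad e_n:=\omega^*(2c)+n^{-1/4},\qquad t:=e_n^{-1/2}.$$
Let $k=k_n\to\infty$ so slowly that $k\le\log n$ and $\sqrt k\{e_n^{1/2}+\beta(t/2)\}\to0$. Define $h$ by $n(2h)^p=kt$. Since $t\le n^{1/8}$, we have $h\le c$ for large $n$, and $\sqrt k\,h^\eta\to0$ for every $\eta>0$.

Let $\widehat G_j$ be the empirical distribution function of the $Y_i^{(j)}$ with $X_i\in B_c$, and put $\widehat U_i^{(j)}:=1-\widehat G_j(Y_i^{(j)})$. With $N$ the number of $X_i$ in $B_h$, set
$$\check L_n(y):=\frac tN\sum_{i:X_i\in B_h}\mathbb 1\{\widehat U_i^{(j)}\le y_j/t\text{ for some }j\}.$$

Let $\mu:=\mathbb P(X\in B_h)$, so that $n\mu/t\sim f(x_0)k$. For $y\in[0,2]^d$, let $T_n(y)$ be the same statistic with $U_i^{(j)}$ in place of $\widehat U_i^{(j)}$ and $n\mu$ in place of $N$. Then $\sqrt{n\mu/t}\,(T_n-\mathbb ET_n)$ is the empirical process indexed by
$$\psi_{n,y}:=\sqrt{t/\mu}\;\mathbb 1\{X\in B_h,\ U^{(j)}\le y_j/t\text{ for some }j\}.$$
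Theorem 19.28 of van der Vaart (1998) gives weak convergence to a tight Gaussian process under the following four conditions.

1. *The increments are uniformly small in $L_2$.* Indeed, $\mathbb E(\psi_{n,y}-\psi_{n,y'})^2\le\sum_j|y_j-y_j'|$.
2. *The bracketing integrals over $(0,\delta_n)$ vanish whenever $\delta_n\to0$.* By monotonicity in $y$, a grid gives $O(\varepsilon^{-2d})$ brackets of size $\varepsilon$, uniformly in $n$.
3. *The envelope function has bounded second moment and satisfies Lindeberg's condition.* The function $\psi_{n,(2,\dots,2)}$ has second moment at most $2d$ and is bounded by $\sqrt{t/\mu}=o(\sqrt n)$.
4. *The covariances converge.* We have $\mathbb E\psi_{n,y}\to0$ and
$$\mathbb E\psi_{n,y}\psi_{n,y'}=\mathbb E_h\{L_t(y|X)+L_t(y'|X)-L_t(y\vee y'|X)\}.$$

By (5) and the identity $L_t(y|x)=2L_{t/2}(y/2|x)$, uniformly on $[0,2]^d$,
$$\mathbb ET_n(y)=\mathbb E_hL_t(y|X)=L(y|x_0)+O\{\beta(t/2)+h^{\eta_L}\}=L(y|x_0)+o(k^{-1/2}).$$
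Thus $\sqrt k\{T_n-L(\cdot|x_0)\}$ converges weakly on $[0,2]^d$ to the stated Gaussian process, which has uniformly continuous paths.

Finally, $(\mathcal F_\Omega)$ and the bound on empirical distribution functions used in A.1 give
$$\varepsilon_n:=t\max_{j}\max_{i:X_i\in B_h}|\widehat U_i^{(j)}-U_i^{(j)}|=O_{\mathbb P}(te_n)=o_{\mathbb P}(k^{-1/2}).$$
When $\varepsilon_n\le1$, we have almost surely, for all $y\in[0,1]^d$,
$$T_n\big((y-\varepsilon_n\mathbf 1)_+\big)\le\frac N{n\mu}\check L_n(y)\le T_n(y+\varepsilon_n\mathbf 1).$$
By asymptotic equicontinuity and the Lipschitz property of $L$, both bounds equal $T_n(y)+o_{\mathbb P}(k^{-1/2})$, uniformly in $y$. Since $N/(n\mu)=1+O_{\mathbb P}\{(kt)^{-1/2}\}$ and $t\to\infty$, (b) follows. $\square$

### A.5 Proof of Theorem 3.1

Put $E_j:=\log\log(1/U_j)$. Under $P_\gamma$,
$$\log\log Y^{(j)}=\log\gamma_j(X)+E_j.$$
The vector $(E_j)$ has a density, and translations are continuous in $L_1$. Hence $\gamma\mapsto P_\gamma$ is continuous in total variation, even when $\gamma$ converges only in measure. It follows that
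$$\ell_n(\gamma):=\mathbb E_{P_\gamma}\min\{1,\|\Lambda_n-L_\perp\|_\infty\}$$
is continuous, and that $O_m:=\bigcup_{n\ge m}\{\gamma:\ell_n(\gamma)<1/m\}$ is open. The space $C(S_X,(0,\infty)^d)$ is open in a Banach space. By Baire's theorem, it suffices to show that each $O_m$ is dense.

Let $\gamma$ be Lipschitz; such functions are dense. For a positive random vector $Z$ independent of $(X,U)$, let $Q$ be the model
$$Y^{(j)}=U_j^{-Z^{(j)}\gamma_j(X)}.\tag{A.5}$$
Its conditional copula does not depend on $x$. It satisfies (2) with $\eta=1$, because $\log\gamma_j$ is Lipschitz and $\log Z^{(j)}+E_j$ has a density bounded by $1/e$.

Fix $\delta>0$. Let $Z$ be uniform on the $d+1$ vectors $(1+\delta)\mathbf 1$ and $\mathbf 1+2\delta\mathbf e_i$, $i=1,\dots,d$, where the $\mathbf e_i$ are the unit vectors. We claim that $Q$ is regular, with stable tail dependence function $L_\perp$.

Put $\lambda:=1/(1+2\delta)$ and $\nu:=1/(1+\delta)$, so that $\lambda<\nu<1$. Each $U_j^{Z^{(j)}}$ has distribution function
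$$G(v)=\{v^\lambda+v^\nu+(d-1)v\}/(d+1),\qquad v\in[0,1].$$
Let $J(u):=\sum_ju_j-\mathbb P(U_j\le u_j\text{ for some }j)$. For every $i$ we have $0\le J(u)\le\sum_{j\ne i}u_j$. As $s\to0$, $J(su)/s\to(L_\perp-L_0)(u)$, and the convergence is locally uniform because these functions share a Lipschitz constant.

With $v_j:=G^{-1}(y_j/t)$, conditioning on $Z$ shows that under $Q$
$$L_\perp(y)-L_t(y)=\frac t{d+1}\Big\{J(v_1^\nu,\dots,v_d^\nu)+\sum_{i=1}^dJ(v_1,\dots,v_{i-1},v_i^\lambda,v_{i+1},\dots,v_d)\Big\}.$$
Put $s:=\{(d+1)/t\}^{1/\lambda}$. As $t\to\infty$, $v_j/s\to y_j^{1/\lambda}$ uniformly for bounded $y_j$. The sum over $i$ is therefore $O(s)=o(s^\nu)$. With $\rho:=\nu/\lambda-1>0$, we obtain, locally uniformly,
$$t^\rho\{L_t(y)-L_\perp(y)\}\to-(d+1)^\rho\,(L_\perp-L_0)\big(y_1^{1+\rho},\dots,y_d^{1+\rho}\big).$$
The limit is continuous, and it is not identically zero because $L_0\ne L_\perp$. This proves the claim.

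Consistency in regular models now gives $\mathbb E_Q\min\{1,\|\Lambda_n-L_\perp\|_\infty\}\to0$. Take $\zeta$ from Lemma A.1 for the law of $Z$. Replacing $Z$ by $\zeta(X)$ in (A.5) yields $P_{\gamma\zeta}$, where the product is coordinatewise. So the average of $\ell_n(\gamma\zeta)$ over $\zeta$ tends to zero as $n\to\infty$, and some realization has $\gamma\zeta\in O_m$. Since $\zeta$ takes values in $[1,1+2\delta]^d$ and $\delta$ is arbitrary, $O_m$ is dense. $\square$

### A.6 Proof of Theorem 3.2

(i) Apply Lebesgue's differentiation theorem to the functions $x\mapsto\mathbb P(Y\le q|X=x)$, $q\in\mathbb Q^d$, and recall that $f$ is continuous and positive. For almost every $x_0$, the law of $Y$ given $X\in B_h$ converges weakly to its law given $X=x_0$. The limit has continuous margins, so the marginal distribution functions and the copulas converge uniformly. With Lemma 2.1(i), this gives $\|\widehat L_{n,s}-L_s(\cdot|x_0)\|_\infty\to0$ in probability for each fixed integer $s$.

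For $r\le s$ we have $\|L_r(\cdot|x_0)-L_s(\cdot|x_0)\|_\infty\le2\beta(r)$. Hence $\mathbb P(\hat t\ge s)\to1$. On that event,
$$\|\widehat L_{n,\hat t}-L(\cdot|x_0)\|_\infty\le3\beta(s)+\|\widehat L_{n,s}-L(\cdot|x_0)\|_\infty\le4\beta(s)+o_{\mathbb P}(1).$$
Let $s\to\infty$.

(ii) Identify functions that agree almost everywhere, and use the complete metric $\int\min(1,\|\log\gamma-\log\gamma'\|)\,dx$. Lipschitz functions are dense for it. Define $\ell_n$ and $O_m$ as in A.5, with $L_\vee$ in place of $L_\perp$. Again $O_m$ is open, and we need only prove that it is dense.

Let $\gamma$ be Lipschitz and $\delta\in(0,1)$. In (A.5) take $Z=e^\xi\mathbf 1$, where $\mathbb P(\xi=0)=1-\delta$ and $\mathbb P(\xi>s)=\delta/s$ for $s\ge1$. Since $\mathbb P(E_j>s)=\exp(-e^s)$, both $\mathbb P(\xi+E_j>s)$ and $\mathbb P(\xi+\max_jE_j>s)$ are equivalent to $\delta/s$ as $s\to\infty$. The variables $\xi+E_j$ are identically distributed, so $L_t(\mathbf 1)\to1$ under $Q$.

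For $y\in[0,1]^d$ with $\bar y:=\max_jy_j>0$, we have $\bar y\le L_t(y)\le\bar yL_{t/\bar y}(\mathbf 1)$. Hence $L_t\to L_\vee$ uniformly and $L-L_t\le0$. Together with the properties noted after (A.5), this shows that $Q\in\mathcal P(\Omega,\mathcal B)$. So $\Lambda_n$ is consistent under $Q$.

For the function $\zeta$ constructed in Lemma A.1, the set $\{\zeta\ne\mathbf 1\}$ has expected Lebesgue measure at most $\delta+n^{-2}$. As in A.5, the average of $\ell_n(\gamma\zeta)$ tends to zero. For all large $n$, some realization therefore satisfies
$$\ell_n(\gamma\zeta)+\operatorname{Leb}\{\zeta\ne\mathbf 1\}\le2\delta.$$
If $2\delta<1/m$, then $\gamma\zeta$ belongs to $O_m$ and lies within distance $2\delta$ of $\gamma$. Thus $O_m$ is dense, and Baire's theorem completes the proof. $\square$
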